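# Near-Linear-Space Cost Oracles for Clustering with Optimal Approximation Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering procedures open and close centers on a fixed dataset and repeatedly ask for the resulting cost. Known summaries of near-linear size answer by approximating individual distances, which loses a nearly logarithmic factor in general metrics. We show that the total cost is much easier to summarize, and we determine the best possible ratio. Let the cost be the sum of $z$-th powers of distances, so that $z=1$ is $k$-median and $z=2$ is $k$-means. Every $n$-point metric has a sketch of $\tilde O(n)$ bits that gives a $(5^z+\epsilon)$-approximation for all center sets of all sizes simultaneously. The estimate can be maintained in polylogarithmic amortized time per opening or closing, even against an adversary who sees the whole memory. No sketch of $\tilde O(n)$ bits achieves $5^z-\epsilon$. When the updates are fixed in advance, the threshold drops to exactly $2^z$. Thus the two thresholds are 5 and 2 for $k$-median, and 25 and 4 for $k$-means. The space lower bounds are unconditional. We also show that every metric has a graph with $\tilde O(n)$ edges that preserves all clustering costs within a constant factor.

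## 1 Introduction

Center-based clustering measures a set of centers by the distances from the data points to their nearest centers. The $k$-median objective adds these distances, and the $k$-means objective adds their squares. Local search [3, 16] optimizes either objective by opening and closing centers while the data stay fixed. One such change can reassign almost every point, so keeping track of the cost is a basic bottleneck.

Several data structures address this bottleneck. Cohen-Addad et al. [6] used random quadtrees to accelerate seeding, where centers are only opened. Huang et al. [12] pointed out that local search also needs frequent closings, and maintained a quadtree under both operations. In $\mathbb R^d$, their tree approximates the $k$-median cost of a fixed center set within $\tilde O(d)$ in expectation. For a more accurate value they draw $\tilde O(\sqrt n/\epsilon)$ samples, and for $k$-means they assume a sub-Gaussian prior. Jiang et al. [13] maintain nearest centers in graphs, in time that grows with the number of reassigned points. Coresets [5] give a $(1+\epsilon)$-approximation for at most $k$ centers, but a direct update takes $\tilde O(k)$ time, and storing the distances to all candidate centers takes $\tilde O(nk)$ space.

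This leads to the following question: *how accurately can the clustering cost be maintained with near-linear memory and polylogarithmic update time, for any number of centers and with no assumption on the data?* Distance oracles and Ramsey trees [20, 19] approximate every distance within $O(c)$ using $\tilde O(n^{1+1/c})$ space. Graphs of high girth show that $n^{1+\Omega(1/c)}$ bits are necessary for that task [17, 20]. No method that preserves individual distances can therefore give a constant factor in near-linear space.

There are two obstacles to doing better. First, a search procedure chooses its next centers from earlier answers, so a guarantee for each fixed center set is not enough. A direct union bound over the $2^n$ center sets makes the space quadratic. Second, a small sketch need not be quick to update, since one center may affect a large part of it.

### 1.1 Our Contribution

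At each distance scale, we divide the data into cells and record only which cells have an open center assigned to them. A set of $q$ vacant cells has a description of $O(q\log n)$ bits, and it also forces a cost proportional to $q$. Polylogarithmically many samples per cell then suffice for all center sets at once. To handle updates, we track the estimate by a martingale whose expected work forms a harmonic sum.

Rounding centers to cells loses a factor of 5 in distance. We prove that this loss is unavoidable for every sketch of near-linear size. Below, $P$ is the dataset, $F$ is the set of candidate centers, $n=|P\cup F|$, and $z\ge1$ is fixed. Section 2 gives the remaining definitions.

**Theorem 1.** *For every metric, a sketch of $\tilde O(n)$ bits can be built in $\tilde O(n|P|)$ time that, with high probability, gives a $(5^z+\epsilon)$-approximation of the cost of all center sets simultaneously. It supports $T\le\mathrm{poly}(n)$ updates by an adaptive adversary in expected total time $\tilde O(n+T)$, and with high probability reports such an approximation after each one.*

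**Theorem 2.** *For every $\epsilon>0$ there is a constant $t$ such that, for infinitely many $n$, sketches giving a $(5^z-\epsilon)$-approximation for all center sets need $n^{1+\Omega(1/(\log\log n)^t)}$ bits. This holds even when $F=P$ and distinct points have distances in $\{1,\dots,5\}$. The same bound holds for the memory of any oracle with this ratio that succeeds with probability above $1/2$ against an adaptive adversary.*

**Theorem 3.** *Against an oblivious adversary, a $(2^z+\epsilon)$-approximation can be maintained with high probability, using $\tilde O(n)$ bits and $\tilde O(1)$ time per update. Every ratio below $2^z$ requires $\Omega(n^2)$ bits. Under the OMv conjecture, it also requires $n^{1-o(1)}$ amortized update time, even after polynomial preprocessing.*

**Theorem 4.** *For every metric there is a graph on $P\cup F$ with $\tilde O(n)$ edges, each having its metric length, in which the shortest-path cost of every center set is at most $5^z\cdot(7/5)^z+\epsilon=7^z+\epsilon$ times its true cost.*

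Table 1: Maintaining the cost under openings and closings. The first three rows are direct uses of the cited structures.

| Method | Setting | Ratio | Space | Update time | Adversary |
|---|---|---|---|---|---|
| Quadtree [6, 12] | $\mathbb R^d$, $z=1$ | $\tilde O(d)$ expected | $\tilde O(n)$ | $\tilde O(1)$ | oblivious |
| Ramsey trees [19] | any metric | $O(c)^z$ | $\tilde O(n^{1+1/c})$ | $\tilde O(n^{1/c})$ | adaptive |
| Coreset [5] | at most $k$ centers | $1+\epsilon$ | $\tilde O(nk)$ | $\tilde O(k)$ | adaptive |
| This paper | any metric | $5^z+\epsilon$, optimal | $\tilde O(n)$ | $\tilde O(1)$ amortized | adaptive |
| This paper | any metric | $2^z+\epsilon$, optimal | $\tilde O(n)$ | $\tilde O(1)$ | oblivious |

Several ingredients come from earlier work. The cells combine greedy covering with region growing [4]. Rebuilding after a number of updates proportional to the current value is familiar from dynamic matching [10]. The distinction between "for each" and "for all" guarantees has been studied for cut sketches [2]. The basic gadget in our lower bound is a modular form of the Ruzsa–Szemerédi construction of Fischer et al. [7] (see also [9]), and such graphs were used for hypergraph sketching lower bounds in [14]. To reach the factor 5, we compose gadgets of rapidly increasing sizes through hidden shifts.

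## 2 Preliminary

Let $(V,\delta)$ be a metric on $V=P\cup F$ in which distinct points have distances in $[1,\Delta]$. The sets $P$ and $F$ may overlap or coincide. A *center set* is a nonempty $C\subseteq F$, and
$$\mathrm{cost}(C)=\sum_{x\in P}\delta(x,C)^z .$$
An $\alpha$-approximation is a number in $[\mathrm{cost}(C),\alpha\,\mathrm{cost}(C)]$. We write $B(v,r)$ for the closed ball. For $X\subseteq P$, let $U^X_r(C)$ count the points $x\in X$ with $\delta(x,C)>r$, and let $U_r=U^P_r$. The notation $\tilde O$ hides polynomials in $\log n$, $\log\Delta$ and $1/\epsilon$. High probability means $1-n^{-c}$ for any chosen constant $c$. Arithmetic takes unit time.

A *sketch* is a bit string from which a decoder answers queries $C$ without access to the metric. An *oracle* preprocesses the metric and then loses access to it. Starting from $C=\emptyset$, it receives polynomially many updates, each opening or closing one center, and answers whenever $C\neq\emptyset$. An *oblivious* adversary fixes the updates in advance. An *adaptive* adversary chooses each update knowing the metric, the oracle's memory and all its past random bits, as in the white-box model [1].

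In the upper bounds, $\epsilon\le1/10$ is sufficiently small in terms of $z$, and is rescaled by a constant at the end. Set
$$\theta=\frac{\epsilon}{2(1+\log_2 n)},\qquad \gamma=\epsilon\theta^z,\qquad L=\left\lceil c_0\gamma^{-2}\log(n\Delta/\epsilon)\right\rceil,$$
where $c_0$ is a large constant.

## 3 The CellOracle Algorithm

This section presents the algorithm for Theorem 1. It divides the data into cells, samples a few points from each cell, and maintains a count of the samples that are far from the centers. The proofs are in Appendices A and B.

We first reduce the cost to counts. The *scales* are $r_i=(1+\epsilon)^i/8$ for $0\le i\le I$, where $I$ is the first index with $r_I\ge\Delta$. Let $a_0=r_1^z$ and $a_i=r_{i+1}^z-r_i^z$ for $i\geq1$.

**Lemma 1.** *Let $1\le\alpha<8$, and suppose that for every $i$,*
$$U_{\alpha r_i}(C)-20\gamma U_{\theta r_i}(C)\le E_i\le U_{r_i}(C)+20\gamma U_{\theta r_i}(C).$$
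*Then a fixed multiple of $\sum_i a_iE_i$ is an $(\alpha^z+O(\epsilon))$-approximation of $\mathrm{cost}(C)$.*

From now on, fix one scale $r$ and put $\rho=\theta r$.

### 3.1 Cell Construction and Probe Sampling

Algorithm 1 repeatedly takes a densest ball and enlarges it slightly, until its inner part holds at least half of its points.

---
**Algorithm 1** Cell-Construction$(P,F,r)$

1. Set $R=P$. While $R\ne\emptyset$, perform steps 2–4.
2. Choose a *hub* $v\in V$ maximizing $|B(v,r)\cap R|$.
3. Write $R_g=B(v,r+2g\rho)\cap R$. Find the least integer $g\ge0$ with $|R_{g+1}|\le2|R_g|$.
4. Create the *cell* $R_{g+1}$ with *core* $R_g$, and remove the cell from $R$.
5. For each power of two $M$, collect the cells with sizes in $[M,2M)$ into one *class*.
---

Each class is treated separately. Fix a class with parameter $M$, and let $X$ be the union of its cells.

**Lemma 2.** *Every cell lies within $(1+\epsilon)r$ of its hub, and its core has at least $M/2$ points. Distinct cores are more than $2\rho$ apart. Every $v\in V$ satisfies $|B(v,r)\cap X|<2M$.*

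Each $f\in F$ with $\delta(f,X)\le r$ receives a *home* in this class. If a core is within $\rho$ of $f$, that core is unique and its cell is the home. Otherwise, the home is any cell meeting $B(f,r)$. In both cases, $f$ is within $(2+\epsilon)r$ of the hub of its home. A cell is *vacant* if it is the home of no open center. Let $Q(C)$ be the set of vacant cells.

For $x\in X$, define the list
$$e(x)=\{\mathrm{home}(f):f\in F\cap B(x,r)\}.$$
For sets of cells $Q'\subseteq Q$, let $N(Q',Q)$ count the points $x$ that lie in a cell of $Q'$ and satisfy $e(x)\subseteq Q$.

**Lemma 3.** *For $Q=Q(C)$,*
$$U^X_{(5+2\epsilon)r}(C)\le N(Q,Q)\le U^X_r(C)\qquad\text{and}\qquad M|Q|\le2U^X_\rho(C).$$

Storing every list could take quadratic space. Instead, we draw $L$ *probes* from each cell, independently and uniformly with replacement. A probe $x$ has weight $|\mathrm{cell}(x)|/L$. Let $\hat N(Q',Q)$ be the total weight of the probes in cells of $Q'$ with $e(x)\subseteq Q$. The sketch stores the homes, the cell sizes and the lists of the probes.

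**Lemma 4.** *With high probability, the following hold for all scales and classes.*

*(a) Every $f\in F$ is within distance $r$ of at most $4L$ probes.*

*(b) For all $Q'\subseteq Q$, we have $|\hat N(Q',Q)-N(Q',Q)|\le\gamma M|Q|$.*

### 3.2 Phase-Based Cost Maintenance

One cell can occur in many lists, so we cannot afford to update $\hat N$ exactly. Algorithm 2 works in short phases. Within a phase it uses the set $Q^+$ of cells that have been vacant at some moment of that phase. This set only grows, so the condition $e(x)\subseteq Q^+$ becomes true at most once for each probe. Fresh samples estimate the weight of the probes for which this has just happened.

---
**Algorithm 2** Cost-Maintenance (one scale and class)

Keep the set $Q(C)$ and, for each cell, the number of open centers whose home it is.

**Start of a phase.** Set $Q_0=Q^+=Q(C)$, $q=|Q_0|$ and $E=0$. If $q>0$, run Round$(\bot)$. The phase includes the next $\lfloor\gamma q\rfloor$ updates. A new phase starts once the following update has been applied.

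**Update within a phase.** If a cell $c\notin Q^+$ becomes vacant, add it to $Q^+$ and run Round$(c)$.

**Round$(c)$.** Repeat $L$ times with fresh randomness:

1. Draw $x$ uniformly from the $Lq$ probes of the cells in $Q_0$.
2. If $c\ne\bot$ and $c\notin e(x)$, discard this draw.
3. Scan $e(x)$ in random order, stopping at the first cell outside $Q^+$.
4. If there is no such cell, add $q\,|\mathrm{cell}(x)|/L$ to $E$.
---

**Lemma 5.** *Assume Lemma 4(b). Against an adaptive adversary, Algorithm 2 processes $T\le\mathrm{poly}(n)$ updates in expected time $\tilde O(n+T)$. With high probability, after every update,*
$$U^X_{(5+2\epsilon)r}(C)-20\gamma U^X_\rho(C)\le E\le U^X_r(C)+20\gamma U^X_\rho(C).$$

Summing over classes and scales gives Theorem 1 (see Appendix B).

## 4 A More Accurate Algorithm for Oblivious Updates

If $C$ is independent of the probes, centers need not be rounded to their homes. Each probe can watch its own ball. Let $Q^\circ$ be the set of cells whose core has no open center within distance $\rho$. Let $E^\circ$ be the total weight of the probes $x$ in these cells with $\delta(x,C)>r$.

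**Lemma 6.** *Under Lemma 4(a), $E^\circ$ can be maintained in $O(L)$ time per update. For each fixed $C$, with high probability, every scale and class satisfies*
$$U^X_{(2+3\epsilon)r}(C)-2\gamma U^X_\rho(C)\le E^\circ\le U^X_r(C)+2\gamma U^X_\rho(C).$$

Appendix C proves this lemma and both directions of Theorem 3.

## 5 The Lower Bound for All Center Sets

Two instances cannot share a sketch if some center set has very different costs in them. We construct a family in which almost every pair is separated in this way.

**Lemma 7.** *For every small $\eta>0$, there is a constant $t$ such that the following exist for infinitely many $n$: a finite family of bipartite graphs $\Gamma_\omega$ on a common set of $n$ clients and facilities, and nonempty facility sets $C_{\omega,j}$. The number of facilities is at most $\eta$ times the number of clients, and:*

*(a) For every $\omega$ and $j$, at least a $1-2\eta$ fraction of the clients are at distance at least 5 from $C_{\omega,j}$ in $\Gamma_\omega$.*

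*(b) For every $\omega$, all but an $\exp(-n^{1+\Omega(1/(\log\log n)^t)})$ fraction of the indices $\omega'$ have some $j$ for which at least a $1-2\eta$ fraction of the clients are adjacent to $C_{\omega,j}$ in $\Gamma_{\omega'}$.*

The idea is as follows. Edges carry labels, and the edges of one label lead from everywhere into a thin slab. Every facility has two copies, only one of which receives its edges of that label. A query opens the other copies in the slab. In the instance for which the query was made, these copies serve only clients near the slab. In a typical other instance, half of them reach far outside it.

To separate distance 5 from distance 1, we place many clients at each position and use $t$ levels of such gadgets. Hidden shifts direct all levels to the same client in the first instance, and to independent clients in the second. Appendix D gives the construction and deduces Theorem 2.

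## 6 Extension to Sparse Graphs

The sketch also defines a graph $\Gamma$. At every scale and in every class, join each data point to the hub of its cell, each candidate center to the hub of its home, and each probe to all candidate centers within distance $r$. Give each edge its metric length. An unsampled point can reach a probe through its hub, at an extra distance of about $2r$. This raises the factor from 5 to 7 and gives Theorem 4 (see Appendix E).

## 7 Conclusion and Limitations

With near-linear memory, the approximation threshold for clustering costs is $5^z$ for all center sets simultaneously and $2^z$ for each fixed one. Both are attained, up to $\epsilon$, with polylogarithmic update time.

These oracles do not detect the small improvements that ordinary swap acceptance rules test for, and Theorem 3 rules out that accuracy for a general-purpose oracle of this size. The lower bounds concern general metrics, so Euclidean inputs may allow better ratios. We leave open whether the update time can be achieved deterministically, and which ratio between $2^z$ and $5^z$ is optimal against an adversary who sees only the answers.

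# Technical Appendices

## A Cell Construction and Probe Sampling

**Proof of Lemma 1.** Let $\psi(u)=\sum_{i=0}^I a_i\mathbf 1[u>r_i]$. This is zero for $u\le r_0$. Otherwise it equals $r_{i+1}^z$, where $i\le I$ is the largest index with $r_i<u$. Hence
$$\psi(u)\le(1+\epsilon)^zu^z\quad(u\ge0),\qquad \psi(u)\ge u^z\quad(1/8<u\le\Delta).\tag{1}$$
For every $\kappa>0$, we have $\sum_i a_iU_{\kappa r_i}(C)=\sum_{x\in P}\psi(\delta(x,C)/\kappa)$. Taking $\kappa=\alpha$, $1$ and $\theta$ gives
$$\sum_i a_iU_{\alpha r_i}(C)\ge\alpha^{-z}\mathrm{cost}(C),$$
$$\sum_i a_iU_{r_i}(C)\le(1+\epsilon)^z\mathrm{cost}(C),\qquad \gamma\sum_i a_iU_{\theta r_i}(C)\le\epsilon(1+\epsilon)^z\mathrm{cost}(C).\tag{2}$$
So $\sum_i a_iE_i$ lies between $(\alpha^{-z}-O(\epsilon))\,\mathrm{cost}(C)$ and $(1+O(\epsilon))\,\mathrm{cost}(C)$. Divide it by the first coefficient. ∎

**Proof of Lemma 2.** The set $R_0$ is nonempty, and the size more than doubles at each index before $g$. Thus $g\le\log_2n$, and the radius $r+2(g+1)\rho$ is at most $(1+\epsilon)r$. The stopping rule gives the size of the core.

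Every later core lies outside $B(v,r+2(g+1)\rho)$, while the current core lies inside $B(v,r+2g\rho)$. This gives the separation.

When the first cell of the class is created, $X\subseteq R$. At that moment $\max_v|B(v,r)\cap R|$ is at most the size of this cell, which is less than $2M$. ∎

**Proof of Lemma 3.** If $\delta(x,f)\le r$ for some $x\in X$ and $f\in C$, then $\mathrm{home}(f)\in e(x)\setminus Q$. So $x$ is not counted, and $N(Q,Q)\le U^X_r(C)$.

Conversely, suppose $x\in X$ is not counted. Then its own cell, or a cell in $e(x)$, is the home of some $f\in C$. The hub of that cell is within $(1+\epsilon)r$ of $x$ in the first case, and within $r+(2+\epsilon)r$ in the second. It is also within $(2+\epsilon)r$ of $f$. Hence $\delta(x,C)\le(5+2\epsilon)r$.

Finally, no open center is within $\rho$ of the core of a vacant cell. Each vacant cell therefore contributes at least $M/2$ points to $U^X_\rho(C)$. ∎

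**Proof of Lemma 4.** (a) The number of probes in $B(f,r)$ is a sum of independent indicators. Its mean is at most $(L/M)|B(f,r)\cap X|<2L$. By Chernoff's bound, it exceeds $4L$ with probability at most $e^{-2L/3}$.

(b) The cells, homes and lists do not depend on the probes. The case $Q=\emptyset$ is trivial, so fix $Q'\subseteq Q$ with $|Q|=q\ge1$. Then $\hat N(Q',Q)$ is a sum of at most $Lq$ independent variables in $[0,2M/L]$, and its mean is $N(Q',Q)$. By Hoeffding's inequality, it deviates by more than $\gamma Mq$ with probability at most $2e^{-\gamma^2Lq/2}$. There are at most $(2n)^q$ such pairs.

The failure probability for one class is thus at most
$$ne^{-2L/3}+2\sum_{q\ge1}\left(2ne^{-\gamma^2L/2}\right)^q .$$
There are $O(\epsilon^{-1}\log(2\Delta)\log n)$ classes over all scales. A union bound finishes the proof for large $c_0$. ∎

## B Phase-Based Cost Maintenance

We use Freedman's inequality [8]. Suppose a martingale starts at zero, has increments bounded by $b$ in absolute value, and has conditional variances summing to at most $v$. Then the probability that its absolute value ever reaches $a$ is at most $2\exp(-a^2/(2v+2ab/3))$.

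**Proof of Lemma 5.** Fix a phase and condition on everything before it. If $q=0$, the phase has no further updates, and $E=0$ is correct by Lemma 3. Otherwise, each update changes the vacancy of at most one cell, so throughout the phase
$$|Q^+\setminus Q_0|\le\gamma q,\qquad |Q^+|\le2q,\qquad |Q(C)|\ge q/2 .$$

*Sampling error.* Let $W=\hat N(Q_0,Q^+)$, taken to be zero before the first round. A draw increases $E$ exactly when its probe begins to contribute to $W$ in this round. The adversary chooses the update before the draws are made. So, conditionally on the past, each draw increases $E$ in expectation by $1/L$ times the increase of $W$ in this round.

Each draw adds at most $b=2Mq/L$. The conditional means sum to at most $2Mq$ over the phase, so the conditional variances sum to at most $2Mqb$. Apply Freedman's inequality to the centered increments. Except with probability $2e^{-\gamma^2L/10}$, we have $|E-W|\le\gamma Mq$ after every round. A union bound covers all phases, classes and scales. With Lemma 4(b), this gives
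$$|E-N(Q_0,Q^+)|\le3\gamma Mq.\tag{3}$$

*Comparison with the current centers.* Since $Q(C)\subseteq Q^+$, Lemma 3 gives
$$U^X_{(5+2\epsilon)r}(C)\le N(Q^+,Q^+)\le N(Q_0,Q^+)+2\gamma Mq .$$
Now suppose $e(x)\subseteq Q^+$ although $\delta(x,f)\le r$ for some $f\in C$. The home of $f$ was vacant at some moment of the phase, so $f$ was opened during the phase. There are at most $\gamma q$ such centers. By Lemma 2, each is within distance $r$ of fewer than $2M$ points of $X$. Hence
$$N(Q_0,Q^+)\le U^X_r(C)+2\gamma Mq .$$
Together with (3), the error in either direction is at most
$$5\gamma Mq\le10\gamma M|Q(C)|\le20\gamma U^X_\rho(C).$$

*Running time.* Copying $Q_0$ and setting or clearing the flags of $Q^+$ takes $O(q+1)$ time per phase. We store each list twice: sorted for step 2, and as an array that is shuffled lazily for step 3. In the first round, each scan reads at most $q+1$ entries.

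Consider a later round, and let $u=|e(x)\setminus Q^+|$. A scan in random order reads at most $1+2q/(u+1)$ entries in expectation. For a fixed probe $x$, the rounds with $c\in e(x)$ have distinct values of $u$, because $u$ drops in each of them. These expectations therefore sum to $O(q\log n)$ for every $x$ and every update sequence. Averaging over $x$, the conditional expected costs of all rounds in the phase sum to $O(Lq\log n)$.

Consecutive phases start at least $\max\{1,\gamma q\}$ updates apart, and the last phase has $q\le n$. The expected total time is $O((T/\gamma+n)L\log n)$. ∎

**Proof of Theorem 1.** At each scale, maintain the counts $|B(v,r)\cap R|$ in $O(n)$ time per removed point. Each of the at most $|P|$ cells takes $O(n\log n)$ further time. Homes and lists can be computed from the distances between $P$ and $F$. Preprocessing thus takes $\tilde O(n|P|)$ time.

By Lemma 4(a), the stored lists of one class have total length at most $4Ln$. The homes, cell sizes and counters also take $\tilde O(n)$ bits.

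For an arbitrary $C$, let $E_i$ be the sum of $\hat N(Q(C),Q(C))$ over the classes at scale $r_i$. Lemmas 3 and 4(b) give the hypothesis of Lemma 1 with $\alpha=5+2\epsilon$, for all $C$ simultaneously. For the dynamic statement, sum the values $E$ from Lemma 5 instead. ∎

## C Oblivious Updates

**Proof of Lemma 6.** Let $Y$ count the points $x$ in cells of $Q^\circ$ with $\delta(x,C)>r$. A point in any other cell is within $2(1+\epsilon)r+\rho\le(2+3\epsilon)r$ of $C$. Hence
$$U^X_{(2+3\epsilon)r}(C)\le Y\le U^X_r(C).$$
As in Lemma 3, $M|Q^\circ|\le2U^X_\rho(C)$. For fixed $C$, the variable $E^\circ$ has mean $Y$. Hoeffding's inequality gives $|E^\circ-Y|\le\gamma M|Q^\circ|$ except with probability $2e^{-\gamma^2L/2}$, and we take a union bound over scales and classes.

Each $f$ stores the at most $4L$ probes within distance $r$, and the at most one core within distance $\rho$. Keep a count of nearby open centers for each probe and each core. Keep also, for each cell, the number of its probes with count zero. An update changes $O(L)$ counts, and each change adjusts $E^\circ$ in constant time. ∎

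**Proof of Theorem 3.** The upper bound follows from Lemmas 1 and 6, with a union bound over the updates.

For the lower bounds, let $A$ be an $N\times N$ Boolean matrix. Take $P=\{p_1,\dots,p_N\}$ and $F=P\cup\{f_1,\dots,f_N\}$. Set $\delta(p_i,f_j)=1$ if $A_{ij}=1$, and set every other distance between distinct points to 2. The set $(P\setminus\{p_i\})\cup\{f_j\}$ has cost 1 if $A_{ij}=1$, and cost $2^z$ otherwise. A ratio below $2^z$ thus recovers any requested entry. Doing so with probability $2/3$ requires $\Omega(N^2)$ bits, by the one-way communication bound for indexing [15].

Under the OMv conjecture [11], Boolean products of $A$ with $N$ vectors arriving online cannot be computed in total time $O(N^{3-\xi})$ for any $\xi>0$, even after polynomial preprocessing. Given a vector $y$, update the centers to $P\cup\{f_j:y_j=1\}$. For each $i$, close $p_i$, read the estimate, and reopen $p_i$. This reveals $Ay$ using $O(N)$ updates. Taking the majority over $O(\log N)$ independent oracles makes all answers correct with high probability. An amortized update time of $O(n^{1-\xi})$ would therefore refute the conjecture. ∎

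## D The Lower Bound for All Center Sets

Fix the constants
$$D=\lceil1/\eta\rceil,\qquad t=\lceil2D\ln(1/\eta)\rceil,\qquad m=\lceil8tD/\eta\rceil .$$
Hidden constants in this appendix may depend on $\eta$.

### D.1 The Basic Gadget

Given a set $\Lambda$ of labels, let $s=\lceil4m^2\ln|\Lambda|\rceil$. There are vectors $u_\lambda\in\{\pm1\}^s$ with $|\langle u_\lambda,u_\mu\rangle|\le s/m$ for all distinct $\lambda,\mu\in\Lambda$. Indeed, a random pair fails with probability at most $2e^{-s/(2m^2)}\le2/|\Lambda|^2$.

Let $G=(\mathbb Z_{ms})^s$ and $h_\lambda(x)=\langle u_\lambda,x\rangle\in\mathbb Z_{ms}$. For uniform $x\in G$, the value $h_\lambda(x)$ is uniform. Write $\|\cdot\|$ for the cyclic distance to zero in $\mathbb Z_{ms}$, and define the slab
$$H_\lambda=h_\lambda^{-1}\{0,\dots,s-1\}.$$
Since $\langle u_\lambda,u_\lambda\rangle=s$, each $x$ has exactly one $g\in\{0,\dots,m-1\}$ with $x-gu_\lambda\in H_\lambda$. Put $\phi_\lambda(x)=x-gu_\lambda$. Then:

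- **(G1)** The map $\phi_\lambda$ sends $G$ onto $H_\lambda$, and each point of $H_\lambda$ has $m$ preimages.
- **(G2)** For $\mu\ne\lambda$, we have $\|h_\lambda(\phi_\mu(x))-h_\lambda(x)\|<s$.

### D.2 The Instances and Center Sets

Let $J_1$ be a large power of two. For $\ell=1,\dots,t$, let $G_\ell$ be the gadget with labels $\Lambda_\ell=\mathbb Z_{J_\ell}\times\mathbb Z_D$, and let $s_\ell$ be its dimension. Let $J_{\ell+1}$ be the least power of two that is at least $J_1|G_1|\cdots|G_\ell|$. Then $J_\ell$ divides $J_{\ell+1}$.

The set of *positions* is $\Pi=G_1\times\dots\times G_t$. For $\lambda\in\Lambda_\ell$, the function $h_\lambda$ reads only coordinate $\ell$ of a position, and $\phi_\lambda$ changes only that coordinate.

We have $\log|G_\ell|=O(\log J_\ell\log\log J_\ell)$. By induction, $\log|\Pi|=O(\log J_1(\log\log J_1)^t)$. Since $J_1\le|\Pi|$, it follows that
$$J_1=|\Pi|^{\Omega(1/(\log\log|\Pi|)^t)}.\tag{4}$$

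An index $\omega$ consists of two arbitrary tables for each level $\ell$:
$$\sigma_\ell:\Lambda_\ell\times\Pi\to\{0,1\},\qquad \tau_\ell:\mathbb Z_{J_\ell}\times G_\ell\times\dots\times G_t\to\mathbb Z_D .$$
We abbreviate $\tau_\ell(j\bmod J_\ell,x_\ell,\dots,x_t)$ to $\tau_\ell(j,x)$.

**The graph $\Gamma_\omega$.** The clients are the pairs $(x,a)\in\Pi\times\mathbb Z_D$. The facilities are the triples $(\ell,y,c)\in[t]\times\Pi\times\{0,1\}$. For every level $\ell$, label $\lambda=(i,b)\in\Lambda_\ell$ and position $x$, put $y=\phi_\lambda(x)$ and add an edge with label $\lambda$ between
$$\Big(x,\;b+\sum_{p\le\ell}\tau_p(i,x)\Big)\qquad\text{and}\qquad\big(\ell,\,y,\,\sigma_\ell(\lambda,y)\big).$$

**The center sets.** For $j\in\mathbb Z_{J_t}$, define
$$\beta_\ell(x)=\sum_{p>\ell}\tau_p(j,x),\qquad \lambda_\ell(x)=\big(j\bmod J_\ell,\ \beta_\ell(x)\big).$$
For fixed $\omega$ and $j$, these depend only on $x_{\ell+1},\dots,x_t$. Let
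$$C_{\omega,j}=\big\{\big(\ell,\,y,\,1-\sigma_\ell(\lambda_\ell(y),y)\big):\ \ell\in[t],\ y\in\Pi,\ y_\ell\in H_{\lambda_\ell(y)}\big\}.$$

Finally, replace each client by $\lceil2t/\eta\rceil$ copies with the same neighbors. This preserves client–facility distances and gives the required proportion of facilities, with $n=\Theta(|\Pi|)$. We ignore the copies below.

### D.3 Analysis

**Proof of Lemma 7(a).** Fix $\omega$ and $j$. Call a client *covered* if it is adjacent to $C_{\omega,j}$ in $\Gamma_\omega$. An open facility $(\ell,y,c)$ has no edge with label $\lambda_\ell(y)$, by the choice of $c$. So by (G2), a client at position $x'$ that is covered by a facility of level $\ell$ satisfies
$$\|h_{\lambda_\ell(x')}(x')\|<2s_\ell.\tag{5}$$

Call a position $x$ *safe* if $\|h_\lambda(x)\|\ge4s_\ell$ for every $\ell$ and each of the $D$ labels $\lambda=(j\bmod J_\ell,b)\in\Lambda_\ell$. At most an $8tD/m\le\eta$ fraction of the positions are unsafe. By (5), no client at a safe position is covered.

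Suppose $x$ is safe and $(x,a)$ is at distance 3 from $C_{\omega,j}$. Then $(x,a)$ shares a facility $(\ell',y,c)$ with a covered client. Let that client have position $x'$ and be covered at level $\ell$. The positions $x$, $y$ and $x'$ agree outside coordinate $\ell'$.

If $\ell'\ne\ell$, then $x_\ell=x'_\ell$, and (5) contradicts safety. So $\ell'=\ell$, and $\lambda:=\lambda_\ell(x')$ equals $\lambda_\ell(x)$.

Consider the edge from the covered client to the shared facility. It gives $\|h_\lambda(y)\|<3s_\ell$: by (G1) if its label is $\lambda$, and by (5) and (G2) otherwise. If the edge from $(x,a)$ had a label other than $\lambda$, then (G2) would give $\|h_\lambda(x)\|<4s_\ell$, again contradicting safety. Its label is therefore $\lambda$, which forces
$$a=\beta_\ell(x)+\sum_{p\le\ell}\tau_p(j,x)=\sum_{p=1}^t\tau_p(j,x).$$
This value does not depend on $\ell$. Hence at most one of the $D$ clients at a safe position is within distance 3 of $C_{\omega,j}$. The graph is bipartite, so the others are at distance at least 5. They form at least a $1-\eta-1/D\ge1-2\eta$ fraction of all clients. ∎

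**Proof of Lemma 7(b).** Fix $\omega$, and define $\beta_\ell$ and $\lambda_\ell$ from it. Choose all entries of $\omega'=(\sigma',\tau')$ independently and uniformly.

Fix $(j,x)$ and a level $\ell$. Put $\lambda=\lambda_\ell(x)$ and $y=\phi_\lambda(x)$, so that $\lambda_\ell(y)=\lambda$ and $y_\ell\in H_\lambda$. In $\Gamma_{\omega'}$, the facility $(\ell,y,\sigma'_\ell(\lambda,y))$ is adjacent to $(x,a'_\ell)$, where
$$a'_\ell=\beta_\ell(x)+\sum_{p\le\ell}\tau'_p(j,x).$$
This facility belongs to $C_{\omega,j}$ if $\sigma'_\ell(\lambda,y)\ne\sigma_\ell(\lambda,y)$. In that case, say that the triple $(j,x,a'_\ell)$ is *hit*.

The values $a'_1,\dots,a'_t$ are independent and uniform, since they are fixed shifts of the partial sums of independent uniform elements of $\mathbb Z_D$. The $t$ events concerning $\sigma'$ have probability $1/2$, independently of each other and of $\tau'$. Let $Z$ be the fraction of all triples $(j,x,a)$ that are not hit. Then
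$$\mathbb E Z=\left(1-\frac1{2D}\right)^t\le\eta .$$

Each pair $(j,x)$ reads $2t$ entries of $\omega'$, and which entries it reads does not depend on $\omega'$. Let $c_e$ be the fraction of pairs that read entry $e$. Changing this entry changes $Z$ by at most $c_e$, and $\sum_ec_e=2t$. For an entry of $\tau'_\ell$, the choice of $J_\ell$ gives
$$c_e=\frac1{J_\ell|G_\ell|\cdots|G_t|}\le\frac1{J_1|\Pi|}.$$
For an entry of $\sigma'_\ell$, (G1) gives $c_e\le m/(J_\ell|\Pi|)$. Thus $\sum_ec_e^2\le2tm/(J_1|\Pi|)$. The bounded differences inequality [18] yields
$$\Pr[Z>2\eta]\le\exp\Big(-\frac{2\eta^2}{\sum_ec_e^2}\Big)\le\exp\Big(-\frac{\eta^2J_1|\Pi|}{tm}\Big).$$
By (4), this is the claimed fraction. If $Z\le2\eta$, then for some $j$ at least a $1-2\eta$ fraction of the clients are hit, and these clients are adjacent to $C_{\omega,j}$ in $\Gamma_{\omega'}$. ∎

**Proof of Theorem 2.** Let $P=F$ be the whole vertex set. The metric of instance $\omega$ is the minimum of 5 and the distance in $\Gamma_\omega$. Let $n_c$ be the number of clients. For $\omega,\omega',j$ as in Lemma 7(b),
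$$\mathrm{cost}_\omega(C_{\omega,j})\ge(1-2\eta)5^zn_c,\qquad \mathrm{cost}_{\omega'}(C_{\omega,j})\le(1+3\eta5^z)n_c .$$
For small enough $\eta$, the ratio exceeds $5^z-\epsilon$, so these two instances cannot share a sketch. Each bit string therefore serves at most the exceptional fraction of instances in Lemma 7(b). Hence some instance needs $n^{1+\Omega(1/(\log\log n)^t)}$ bits.

Now consider an oracle and a fixed instance. Call a memory state after preprocessing *good* if, for every $C$, opening the points of $C$ in a fixed order ends in a correct answer with probability above $1/2$. If no reachable state were good, the adversary could read the state and choose a set on which it fails with probability at least $1/2$. So a good state exists. That state is a sketch for all center sets, because the decoder can return a median of the distribution of the final answer. ∎

## E Extension to Sparse Graphs

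**Proof of Theorem 4.** Fix probes that satisfy Lemma 4. The graph $\Gamma$ of Section 6 then has $\tilde O(n)$ edges, and its path metric satisfies $\delta_\Gamma\ge\delta$. At scale $r_I$ there is a single cell, which is the home of all of $F$. Hence $\delta_\Gamma(x,C)\le2\Delta$ for all $x\in P$.

Fix $C$, a scale and a class, and let $Q=Q(C)$. Let $Q'$ consist of the cells in $Q$ all of whose probes $y$ satisfy $e(y)\subseteq Q$. The number of points in these cells is
$$\hat N(Q',Q)\le N(Q',Q)+\gamma M|Q|\le U^X_r(C)+2\gamma U^X_\rho(C).$$

A point in a cell outside $Q$ reaches an open center through its hub, by a path of length at most $(3+2\epsilon)r$. Now let $x$ lie in a cell of $Q\setminus Q'$. Some probe $y$ of that cell is adjacent to a candidate $f'\in B(y,r)$ whose home is also the home of some $f\in C$. The path
$$x\to\mathrm{hub}(\mathrm{cell}(x))\to y\to f'\to\mathrm{hub}(\mathrm{home}(f))\to f$$
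has length at most $2(1+\epsilon)r+r+2(2+\epsilon)r=\alpha r$, where $\alpha=7+4\epsilon<8$.

Summing over classes and scales, and using (1) and (2),
$$\alpha^{-z}\sum_{x\in P}\delta_\Gamma(x,C)^z\le\sum_ia_i\big(U_{r_i}(C)+2\gamma U_{\theta r_i}(C)\big)\le(1+O(\epsilon))\,\mathrm{cost}(C).$$
Rescaling $\epsilon$ completes the proof. ∎
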